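# Finding popular roommate matchings in $O(1.81^n)$ time via tight odd sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph whose nodes have strict preferences over their neighbors, a matching is popular if it does not lose a majority vote against any other matching. Bérczi-Kovács and Kosztolányi showed that every popular matching has a dual witness with values $0,\pm1$ on the nodes and value $2$ on some disjoint odd sets. Their witness is computed from the matching. We ask what the witnesses of different popular matchings have in common. We show that all of them are governed by one edge-weighted graph, which can be computed in polynomial time without knowing any popular matching. The nodes of value $0$ form a union of its components, and every odd set of value $2$ defines a tight cut in it.

As a consequence, for $n$ nodes with strict preferences, we can decide whether a popular matching exists, and find one of maximum size, in $O(1.81^n)$ time and polynomial space. The previous bound for existence was $O^*(6.463^n)$. Both analyses use a recent bound of Kawarabayashi, Wada and Yoneda on the number of stable marriages. For fractional popular matchings we improve the running time from $O^*(2^n)$ to $O^*(2^{n/4})$.

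## 1 Introduction

A roommates instance is a graph $G=(V,E)$ on $n$ nodes in which every node $v$ has a strict order $\succ_v$ on its neighbors. Being unmatched is worse than having any partner. When two matchings are compared, each node votes for the one that gives it the better partner, and abstains if there is no difference. A matching is **popular** if it loses no such vote. The notion goes back to Gärdenfors [6].

A popular matching need not exist, and deciding whether there is one is NP-complete, by Faenza et al. [4] and Gupta et al. [8]. Kavitha [12] gave the first algorithm with a simply exponential running time. The best bound we know of in the literature is $O^*(6.463^n)$ [14], where $O^*$ hides polynomial factors.

Testing a given matching $M$ is much easier. Bérczi-Kovács and Kosztolányi [1] do it in linear time, by checking that $M$ is a maximum matching of an auxiliary graph $G_M^*$. The Gallai–Edmonds decomposition of $G_M^*$ then gives a particularly simple dual witness of popularity.

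The auxiliary graph, its decomposition and the witness all depend on $M$. In this paper we ask: *what do the witnesses of the different popular matchings of an instance have in common, and how much of a witness can be found before the matching is known?* It turns out that the odd sets of all these witnesses are minimum odd cuts of a single weighted graph. This leaves few enough possibilities to solve the popular roommates problem in fewer than $2^n$ steps.

### Our contribution

1. We give a polynomial time computable weighted graph $F$ such that every witness of the form found in [1] treats each component of $F$ in one of three ways (Theorem 5). It follows that the popular matchings of an instance cover at most $2^{n/4}$ different node sets, and this bound is sharp (Corollary 1).
2. We give a deterministic $O(1.81^n)$ time, polynomial space algorithm that finds a maximum size popular matching or reports that there is no popular matching. Any set of edges may be forbidden (Theorem 6). The time bound uses the main theorem of the preprint [14], while correctness does not depend on it.
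3. We decide the existence of a fractional popular matching in $O^*(2^{n/4})$ time (Theorem 7).

Section 2 collects the earlier results that we use. Section 3 describes the common structure of the witnesses and counts the possibilities for one component of $F$. Section 4 contains the algorithms.

## 2 Previous results

#### Some notations

Preferences are strict throughout. Let $\widetilde G$ be $G$ with a loop at each node, where every node ranks itself last. We regard a matching $M$ as a perfect matching of $\widetilde G$ by putting $M(v)=v$ for the unmatched nodes, and write $\chi_M$ for its incidence vector.

Let $\mathsf{vote}_v(u,u')$ be $1$, $0$ or $-1$ according as $u\succ_v u'$, $u=u'$ or $u'\succ_v u$. Put
$$w_M(uv)=\mathsf{vote}_u(v,M(u))+\mathsf{vote}_v(u,M(v)),\qquad w_M(vv)=\mathsf{vote}_v(v,M(v)).$$
Then $w_M(uv)\in\{0,\pm2\}$ for $uv\in E$, and $w_M\cdot\chi_{M'}$ is the margin by which $M'$ beats $M$.

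For a vector $x$ on the edges of $\widetilde G$, let $i_x(S)$ be its sum over the non-loop edges inside $S$. Let $P$ be the convex hull of the vectors $\chi_M$. By Edmonds' theorem, $P$ consists of the vectors $x\ge0$ that sum to $1$ at each node and satisfy $i_x(Z)\le(|Z|-1)/2$ for all odd sets $Z$.

### 2.1 Dual witnesses

A matching $M$ is popular if and only if $\max\{w_M\cdot x:x\in P\}=0$. By duality, this holds if and only if $M$ has a **witness**. This is a vector $\alpha$ on the nodes and a vector $y\ge0$ on the odd sets with
$$\alpha_u+\alpha_v+\sum_{Z\ni u,v}y_Z\ge w_M(uv)\quad(uv\in E),\qquad \alpha_v\ge w_M(vv)\quad(v\in V),\tag{1}$$
$$\sum_v\alpha_v+\sum_Z\frac{|Z|-1}{2}\,y_Z=0.\tag{2}$$

**Theorem 1** (Bérczi-Kovács and Kosztolányi [1]). *Every popular matching has a witness in which $\alpha$ takes values in $\{0,\pm1\}$, $y$ takes values in $\{0,2\}$, and the $2$-valued sets are pairwise disjoint.*

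The earlier witness of Kavitha [12] also allowed $y_Z=1$. Our argument needs $y$ to be even.

A matching $M$ is **fractional popular** (truly popular in [12]) if $w_M\cdot x\le0$ for every $x\ge0$ that sums to $1$ at each node.

**Theorem 2** (Kavitha [12]). *A matching is fractional popular if and only if it has a witness with $\alpha\in\{0,\pm1\}^V$ and $y=0$.*

### 2.2 Popular mixed matchings

A point $x\in P$ is a **popular mixed matching** if $w_{M'}\cdot x\ge0$ for every matching $M'$. These points form a polytope $P^*$, which contains $\chi_M$ for every popular $M$.

**Theorem 3** (Kavitha, Mestre and Nasre [13]). *The polytope $P^*$ is nonempty, and linear functions can be optimized over it in polynomial time.*

The argument applies to arbitrary graphs. The polytope $P^*$ describes the optimal strategies of a symmetric zero-sum game. One can separate over $P$ by [17], and over the remaining inequalities by a maximum weight matching computation. By [7, Section 6.5] we can therefore also find, in polynomial time, a relative interior point of $P^*$ and a representation of it as a convex combination of matchings.

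### 2.3 Exponential algorithms

Let $f(k)$ be the maximum number of stable matchings of a marriage instance with $k$ men, $k$ women and complete lists.

**Theorem 4** (Kawarabayashi, Wada and Yoneda [14, Theorem 1.1]). *For every $k\ge1$ we have $f(k)<2.999^k$.*

Kavitha's algorithm [12] enumerates partitions of $V$ and stable matchings on their parts. If $f(k)\le c^k$ for all $k$, it takes $O^*((c+2\sqrt c)^n)$ time, which gives the bound $O^*(6.463^n)$ [14, Corollary 1.4]. For fractional popular matchings, [12] gives an $O^*(2^n)$ algorithm.

The closest predecessor of our approach is Kavitha's $O^*(2^{n/4})$ algorithm for maximum weight popular matchings in *bipartite* graphs [11]. It guesses the parity of $\alpha$ on each component of the union of all popular matchings. In general graphs that union is NP-hard to compute, and the witnesses also contain odd sets. We use popular mixed matchings to deal with both difficulties.

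## 3 The common structure of dual witnesses

Fix a relative interior point $p$ of $P^*$. Let $F$ be the graph on $V$ formed by the edges $uv\in E$ with $p_{uv}>0$. A node $v$ is **looped** if $p_{vv}>0$. A **component** will mean the node set of a component of $F$, unless another graph is named.

For $S\subseteq V$ put
$$d(S)=|S|-2i_p(S).$$
This is the total $p$-value of the edges leaving $S$ and the loops in $S$. Every odd set has $d(S)\ge1$. We call $S$ **tight** if it is odd and $d(S)=1$. Singletons are tight.

**Observation 3.1.** *A popular matching $M$ uses only edges of $F$, leaves only looped nodes unmatched, and has $(|S|-1)/2$ edges inside every tight set $S$.*

*Proof.* Since $p$ is in the relative interior of $P^*$, we have $p=\varepsilon\chi_M+(1-\varepsilon)p'$ for some $\varepsilon>0$ and $p'\in P$. So every inequality of $P$ that holds with equality at $p$ does so at $\chi_M$. ∎

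Call a witness **normal** if it is as in Theorem 1 and each $2$-valued set has at least three nodes, none of them with $\alpha_v=0$. The witness constructed in [1] is normal. The existence of one also follows from the statement of Theorem 1 alone.

**Lemma 3.2.** *Every popular matching $M$ has a normal witness.*

*Proof.* Take a witness from Theorem 1 and set $y$ to $0$ on singletons. By complementary slackness, $M$ matches all but one node of a $2$-valued set $Z$ inside $Z$. These edges satisfy $\alpha_u+\alpha_v+2=0$, so their ends have value $-1$.

Suppose the remaining node has value $0$. Then (1) gives $w_M(uv)\le1$, and hence $w_M(uv)\le0$, for all edges inside $Z$. Setting $y_Z=0$ and $\alpha=0$ on $Z$ therefore preserves (1) and (2). ∎

The **classes** of a normal witness are its $2$-valued sets, together with the singletons of all other nodes with $\alpha_v\ne0$. They partition $\{v:\alpha_v\neq0\}$.

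A **balanced matching** of a component $Q$ is a perfect matching $M$ of $F[Q]$ with $w_M(uv)=0$ for every edge $uv$ of $F[Q]$.

**Theorem 5.** *Let $M$ be a popular matching with a normal witness $(\alpha,y)$. Every component $Q$ is of exactly one of the following types.*

i) ***Zero:*** *$\alpha=0$ on $Q$, and the nodes of $Q$ left unmatched by $M$ are exactly its looped nodes.*

ii) ***Absorbed:*** *$Q$ lies inside a class, $\alpha=-1$ on $Q$, and $M$ restricts to a balanced matching of $Q$.*

iii) ***Split:*** *$\alpha=\pm1$ on $Q$, $M$ is perfect on $Q$, and the classes cut $Q$ into at least two tight sets, called **cells**.*

*Moreover, every class is tight, and it is the union of exactly one cell and some (possibly no) absorbed components.*

*Proof.* We have $w_M\cdot p\le0$ because $M$ is popular, and $w_M\cdot p\ge0$ because $p\in P^*$. So $p$ is a primal optimal solution for $w_M$. By complementary slackness, (1) holds with equality on all edges of $F$ and at all looped nodes, and every $2$-valued set is tight. Thus all classes are tight.

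On an edge $uv$ of $F$, both $w_M(uv)$ and the $y$-term are even, so $\alpha_u\equiv\alpha_v\pmod 2$. Hence on each component $Q$ either $\alpha=0$ throughout or $\alpha=\pm1$ throughout.

A looped node has $\alpha_v=w_M(vv)$, so it is unmatched if and only if $\alpha_v=0$. All other nodes are matched, by Observation 3.1. In the first case this gives i). In the second case $M$ is perfect on $Q$, so $|Q|$ is even.

Let $Z$ be a class. Then
$$1=d(Z)=\sum_Q d(Z\cap Q).$$
Some intersection $Z\cap Q_0$ is odd and contributes at least $1$. So this intersection is tight and all other terms vanish. No edge of $F$ leaves a set with $d=0$, so each other intersection is empty or a whole component. Also $Z\cap Q_0\ne Q_0$, since $|Q_0|$ is even. This gives the stated form of the classes, and it gives iii) for every component with $\alpha=\pm1$ that is not inside a class.

Finally, let $Q$ lie inside a class. That class is a $2$-valued set, so $w_M(uv)=\alpha_u+\alpha_v+2$ on $F[Q]$. The edges of $M$ force $\alpha=-1$ on $Q$, and then $w_M=0$ on $F[Q]$. ∎

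All stable matchings of an instance cover the same nodes [9]. For popular matchings we get the following substitute.

**Corollary 1.** *In each component, a popular matching leaves unmatched either no node or exactly the looped nodes. At most $2^{n/4}$ sets occur as the set of nodes covered by a popular matching. The bound is attained by some instance whenever $4$ divides $n$.*

*Proof.* The first statement is part of Theorem 5. Odd components are always of type zero. A component with two nodes is always matched, because a popular matching cannot leave both ends of an edge unmatched. So only components with at least four nodes offer a choice.

For sharpness, take disjoint paths $a$–$b$–$c$–$d$ in which $b$ and $c$ rank each other first. Both $\{bc\}$ and $\{ab,cd\}$ are popular in such a path. ∎

### 3.1 Split components

A component with $2k$ nodes may have exponentially many partitions into tight sets. We show by the usual uncrossing of tight cuts (see e.g. [15]) that there are fewer than $3^k$. The algorithm will also pay a factor $2$ for every odd set whose constraint it has to enforce, so we prove a weighted bound.

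**Lemma 3.3.** *Let $Q$ be a component with $2k$ nodes. There is a list of pairs $(\mathcal X,\mathcal S)$, where $\mathcal X$ is a partition of $Q$ into odd sets and $\mathcal S$ is a family of tight subsets of $Q$, called **test sets**, with the following properties.*

a) *Every partition of $Q$ into tight sets occurs as some $\mathcal X$.*

b) *If a perfect matching of $F[Q]$ has exactly one edge leaving each member of $\mathcal S$, then it has exactly one edge leaving each member of $\mathcal X$.*

c) *The sum of $2^{|\mathcal S|}$ over the list is at most $3^k-2^k$.*

*The list can be generated in time $(3^k-2^k)\,n^{O(1)}$ and polynomial space.*

*Proof.* Fix a matching $N$ with a positive coefficient in a convex decomposition of $p$. It need not be popular. As in Observation 3.1, $N$ lies in $F$, and it matches all but one node of each tight set inside that set.

Choose a nonempty set $T\subseteq Q$ of **terminals** such that $Q\setminus T$ is a union of edges of $N$. We call these edges **pairs**. For $r\in T$, an **$r$-set** consists of $r$ and some pairs. For a suitable $T$, any given partition of $Q$ into tight sets consists of one tight $r$-set for each $r\in T$.

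Write $p(A,B)$ for the $p$-value of the edges between $A$ and $B$. Counting edges gives
$$d(X)+d(Y)=d(X\cap Y)+d(X\cup Y)+2p(X\setminus Y,\,Y\setminus X),$$
$$d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)+2p(X\cap Y,\,V\setminus(X\cup Y)).$$
All $r$-sets are odd, so they have $d\ge1$. This yields two rules.

- **(U1)** If $X$ and $Y$ are tight $r$-sets, then so are $X\cap Y$ and $X\cup Y$, and no edge of $F$ joins $X\setminus Y$ to $Y\setminus X$.
- **(U2)** If $X$ is a tight $r$-set and $Y$ is a tight $s$-set with $s\ne r$, then $X\setminus Y$ is a tight $r$-set, and no edge of $F$ joins $X\cap Y$ to a node outside $X\cup Y$.

By (U1) there is a unique maximal tight $r$-set $Y_r$. It is found by a minimum cut computation: contract each pair, merge the other terminals into a sink, and turn loops into edges to the sink. If the sets $Y_r$ do not cover $Q$, we discard $T$.

**Claim 3.4.** *No node lies in three of the sets $Y_r$. If $u\in Y_r\cap Y_s$ with $r\neq s$ and $uv\in F$, then $v$ lies in $Y_r\cup Y_s$ and in no third set $Y_t$.*

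*Proof.* Suppose $W=Y_r\cap Y_s\cap Y_t$ is nonempty, for distinct $r,s,t$. It contains no terminal and $F[Q]$ is connected, so some edge $uv\in F$ has $u\in W$ and $v\notin W$. By (U2), $v$ lies in two of the three sets, say $Y_r$ and $Y_s$. Then the tight sets $Y_r\setminus Y_t$ and $Y_s\setminus Y_t$ both contain $v$ and miss $u$, contradicting (U2).

In the second statement, (U2) gives $v\in Y_r\cup Y_s$, say $v\in Y_r$. If also $v\in Y_t$, then the edge $uv$ contradicts (U1) for the tight $r$-sets $Y_r\setminus Y_t$ and $Y_r\setminus Y_s$. ∎

The **core** of $r$ is $H_r=Y_r\setminus\bigcup_{s\ne r}Y_s$. It is a tight $r$-set by (U2). A **bridge** is a connected component of the subgraph of $F$ induced by the nodes that lie in two of the sets $Y_r$. Bridges are unions of pairs. By Claim 3.4, each bridge $B$ belongs to two terminals $r$ and $s$, and all edges of $F$ leaving $B$ end in $H_r\cup H_s$.

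For each bridge fix an order $(r,s)$ of its terminals. A **division** of $B$ is a partition $B=B_r\cup B_s$ into two possibly empty unions of pairs such that $H_r\cup B_r$ is tight. It is **proper** if both parts are nonempty.

For every choice of $T$ and of one division for each bridge, we list the following pair.

- $\mathcal X$ consists of the sets $X_r=H_r\cup\bigcup_B B_r$ for $r\in T$, where $B$ runs over the bridges of $r$.
- $\mathcal S$ consists of the cores with more than one node, and of the set $H_r\cup B_r$ for each chosen proper division.

No edge of $F$ joins two bridges. Therefore
$$e(X_r)-e(H_r)=\sum_B\big(e(H_r\cup B_r)-e(H_r)\big)\tag{3}$$
for arbitrary subsets $B_r\subseteq B$. This holds both for $e=d$ and when $e(S)$ counts the edges leaving $S$ in a fixed perfect matching of $F[Q]$.

*Property a).* Take a partition into tight $r$-sets $X_r$. Since $X_s\subseteq Y_s$ for all $s$, we have $H_r\subseteq X_r\subseteq Y_r$. Put $B_r=B\cap X_r$ and use (3) with $e=d$. The left side is $0$ and each term on the right is nonnegative. So all sets $H_r\cup B_r$ are tight, and the partition is listed.

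*Property b).* Let $e$ count the edges of the given matching, and let $e(A,A')$ count those between $A$ and $A'$. Every core has $e(H_r)=1$. An even number of matching edges leave a bridge $B$, and at most one of them goes to each of its cores. Hence $e(B,H_r)=e(B,H_s)$. Now
$$e(H_r\cup B_r)=1-e(B_r,H_r)+e(B_r,H_s)+e(B_r,B_s),$$
and symmetrically for $s$. Subtracting gives $e(H_r\cup B_r)=e(H_s\cup B_s)$. One of these two sets is a core or a test set, so both values are $1$. By (3), $e(X_r)=1$ for all $r$.

*Property c).* Let $B$ consist of $t$ pairs. Since $B$ is connected, (U1) shows that exchanging the parts of a proper division never gives a division. So $B$ has at most $2^{t-1}-1$ proper divisions and at most two others. Its factor in the sum of $2^{|\mathcal S|}$ is at most
$$2+2(2^{t-1}-1)=2^t.$$
A core with more than one node contains a pair and contributes a factor $2$. Thus a set $T$ that leaves $i$ pairs contributes at most $2^i$.

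If $N$ is perfect on $Q$, the total is at most $\sum_{i<k}\binom ki2^i=3^k-2^k$. Otherwise $N$ has at most $k-1$ edges in $Q$, and the total is at most $3^{k-1}\le3^k-2^k$.

To generate the list, try for each $T$ the at most $2^i$ ways to distribute the pairs of the bridges. ∎

### 3.2 Absorbed components

The next count uses the standard bipartite doubling of a roommates instance [3], together with a swapping argument in the style of Zhao [18].

**Lemma 3.5.** *A component $Q$ with $2k$ nodes has at most $3^{k-1/2}$ balanced matchings.*

*Proof.* Form a marriage instance with a man and a woman for each node of $Q$. Both copies of $v$ rank the copies of the $F$-neighbors of $v$ first, in the order $\succ_v$, and the others arbitrarily. We map the ordered pairs $(M,M')$ of balanced matchings injectively to stable matchings of this instance.

Let $J$ be the graph of the edges $uv$ of $F[Q]$ with $\mathsf{vote}_u(v,M(u))\ne\mathsf{vote}_u(v,M'(u))$. By balance, this condition is symmetric in $u$ and $v$, and one end of such an edge prefers $M$ while the other prefers $M'$. The isolated nodes of $J$ are those with $M(v)=M'(v)$. Their copies are assigned this partner.

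In every other component of $J$, look at the first node in a fixed order of $Q$. If it prefers $M$, assign to each man $v$ of the component the better of $M(v)$ and $M'(v)$, and to each woman the worse. Otherwise do the opposite.

For every edge $uv$ of $F[Q]$, the vote of man $u$ for $v$ and the vote of woman $v$ for $u$, each against the assigned partner, sum to $0$. Indeed, if $uv\notin J$, the votes do not depend on which partner was assigned. If $uv\in J$, the two assigned partners come from the same balanced matching. So man $u$ is assigned $v$ exactly when woman $v$ is assigned $u$, and no pair blocks.

The resulting stable matching determines the sets $\{M(v),M'(v)\}$, and hence $J$. It then shows which matching is preferred by the first node of each nontrivial component of $J$. This preference alternates along the edges of $J$, so $(M,M')$ is determined. Hence there are at most $\sqrt{f(2k)}$ balanced matchings.

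The lexicographic product of two instances gives $f(m\ell)\ge f(m)f(\ell)^m$ [9, Section 1.3]: choose a stable matching of the outer instance, and then one of the inner instance for each of its $m$ edges. Let $c=\sup_m f(m)^{1/m}$. By Theorem 4, $c\le3$. We have $f(m)^{1/m}f(\ell)\le c^\ell$ for all $m$, so $f(\ell)\le c^{\ell-1}$. In particular $f(2k)\le3^{2k-1}$. ∎

## 4 Finding a popular matching

**Theorem 6.** *Let a roommates instance with strict preferences on $n$ nodes be given, together with a set $E_0\subseteq E$ of forbidden edges. There is a deterministic algorithm, using $O^*(35^{n/6})\subseteq O(1.81^n)$ time and polynomial space, that outputs a sequence of popular matchings of $G$ avoiding $E_0$. Every popular matching avoiding $E_0$ covers the same nodes as some member of the sequence.*

In particular, we can decide existence, and find a popular matching of maximum size, of minimum size, or with a prescribed set of covered nodes.

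The algorithm tries all **scenarios**. A scenario declares every odd component to be zero, and makes one of the following choices for each even component:

- it is zero;
- it is absorbed, with a specified balanced matching;
- it is split, with a specified pair $(\mathcal X,\mathcal S)$ from Lemma 3.3.

The members of the partitions $\mathcal X$ are the cells of the scenario. Let $C$ be the union of the zero components and $K$ the union of the absorbed ones. Scenarios with $K\ne\emptyset$ and no cell are discarded.

A scenario does not specify the matching outside $K$, the signs of $\alpha$ on split components, or the class that an absorbed component belongs to. We leave these to a 2-SAT formula.

### 4.1 Reduction to 2-SAT

Describing stable matchings by 2-SAT is a classical idea [5, 9]. The two-level lists below resemble those of [11].

Fix a scenario. Every node $v$ selects a **state** $(\alpha_v,\mu(v))$ from the following list.

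- If $v\in C$, then $\alpha_v=0$. If $v$ is looped, then $\mu(v)=v$. Otherwise $\mu(v)$ is any $F$-neighbor.
- If $v\in K$, then $\alpha_v=-1$ and $\mu(v)$ is its partner in the specified balanced matching.
- If $v$ lies in a cell, then $\alpha_v\in\{\pm1\}$ and $\mu(v)$ is any $F$-neighbor.

Delete the states that use an edge of $E_0$, and discard the scenario if a list becomes empty. Order each list by increasing $\alpha_v$, and for equal $\alpha_v$ from the worst partner to the best. For $uv\in E$ put
$$\sigma_v(u)=\alpha_v-\mathsf{vote}_v(u,\mu(v)),\qquad \sigma(uv)=\sigma_u(v)+\sigma_v(u).$$
The function $\sigma_v(u)$ is nondecreasing along the list of $v$. This is clear for fixed $\alpha_v$. Moreover, it is at most $0$ when $\alpha_v=-1$ and at least $0$ when $\alpha_v=1$.

A **link** is an edge $uv\in E$ that has an end in $K$ and satisfies $\sigma(uv)<0$. The links inside $K$ are determined by the scenario. The connected components of the graph they form on $K$ are called **clumps**. By balance, each edge of $F[K]$ has $\sigma=-2$, so each clump is a union of absorbed components.

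We impose three conditions.

- **(C1)** Let $uv\in E$ have no end in $K$. Then $\sigma(uv)\ge-2$ if $u$ and $v$ lie in the same cell, and $\sigma(uv)\ge0$ otherwise. If $uv\in F$, equality holds.
- **(C2)** Every link has $\sigma(uv)\ge-2$, and no link has an end in $C$.
- **(C3)** No clump has links to two different cells.

A selection of states is **valid** if it satisfies (C1)–(C3).

In a valid selection, $\mu$ is a matching. To see this, let $\mu(u)=v\neq u$ with $u\notin K$. Then $uv\in F$, so both $\sigma(uv)$ and $\alpha_u+\alpha_v$ are even. Since the vote of $u$ on this edge is $0$, the vote of $v$ is even, and so $\mu(v)=u$.

**Lemma 4.1.** *The valid selections correspond to the satisfying assignments of a 2-CNF formula $\Psi$, which can be built in polynomial time.*

*Proof.* For each node and each position in its list except the first, take a variable saying that the selected state is at this position or later. Add the implications between consecutive variables of a node.

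By monotonicity, each statement $[\sigma_v(u)\ge t]$ is a variable or a constant. For an integer $c$, the condition $\sigma(uv)\ge c$ says that for every integer $t$ at least one of
$$[\sigma_u(v)\ge t],\qquad[\sigma_v(u)\ge c-t+1]\tag{4}$$
is true. The condition $\sigma(uv)\le c$ says that for every $t$ at most one of them is true. Only a constant number of values of $t$ matter. This expresses (C1) and (C2).

A node of $K$ has a single state. So for $v\in K$ and $u$ in a cell, the statement "$uv$ is a link" is a literal or a constant. Condition (C3) forbids certain pairs of these statements. ∎

Call a valid selection **good** if exactly one edge of $\mu$ leaves each test set.

**Lemma 4.2.** *The matching of a good selection is popular and avoids $E_0$. Conversely, every popular matching avoiding $E_0$ is the matching of a good selection in some scenario.*

*Proof.* Take a good selection, and let $M$ be its matching. It avoids $E_0$ by the choice of the lists, and
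$$\sigma(uv)=\alpha_u+\alpha_v-w_M(uv)\qquad(uv\in E).$$
Attach each clump to the cell to which it has a link, or to an arbitrary cell if there is none. This is well defined by (C3). For a cell $X$, let $Z_X$ be the union of $X$ and its attached clumps. These sets are odd and disjoint. Give them $y$-value $2$, and give all other odd sets value $0$.

We check (1). Edges with no end in $K$ satisfy it by (C1). An edge with an end in $K$ either has $\sigma\ge0$ or is a link. A link lies inside some $Z_X$ and has $\sigma\ge-2$, by (C2). The loop constraints hold because $\alpha\ge-1$ and all unmatched nodes lie in $C$.

For (2), observe that an edge of $M$ has $\alpha_u+\alpha_v=-2$ if it lies inside $K$ or inside a cell, and $\alpha_u+\alpha_v=0$ otherwise. By Lemma 3.3 b), each cell $X$ contains $(|X|-1)/2$ edges of $M$. Hence
$$\sum_v\alpha_v=-|K|-\sum_X(|X|-1)=-\sum_X(|Z_X|-1).$$
This is (2), so $M$ is popular.

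Conversely, let $M$ be popular and avoid $E_0$, and take a normal witness $(\alpha,y)$. By Theorem 5 and Lemma 3.3 a), some scenario has the same types and cells as this witness, and agrees with $M$ on $K$. In this scenario $(\alpha_v,M(v))$ is a state of $v$.

Two distinct nodes outside $K$ share a $2$-valued set exactly when they share a cell. So (C1) follows from (1) and from the equalities on $F$ found in the proof of Theorem 5. By (1), every link lies inside a $2$-valued set and has $\sigma\ge-2$. Such a set misses $C$ and contains only one cell, which gives (C2) and (C3).

Finally, the test sets are tight and $M$ covers all their nodes. By Observation 3.1, exactly one edge of $M$ leaves each of them. ∎

### 4.2 Enforcing the test sets

The formula $\Psi$ does not express goodness. For this we branch above a linear programming bound, as in [2], using the persistence argument of Nemhauser and Trotter [16].

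**Lemma 4.3.** *In a scenario with $g$ test sets, we can find a good selection or decide that there is none in $O^*(2^g)$ time and polynomial space.*

*Proof.* Let $R$ be the linear relaxation of $\Psi$: the variables range over $[0,1]$, and the literals of each clause sum to at least $1$. Its vertices are half-integral, also after some variables are fixed to $0$ or $1$ [10].

Differences of consecutive variables turn a point $x\in R$ into a probability distribution on the states of each node. Define the affine function
$$h(x)=\sum_{S\text{ test set}}\ \sum_{v\in S}\Pr[\mu(v)\notin S].$$
It is nonnegative on $R$. In a valid selection, the inner sum counts the matching edges leaving the odd set $S$, so it is at least $1$. Thus a valid selection is good if and only if $h\le g$.

**Claim 4.4.** *The value of $h$ at a half-integral point of $R$ is an integer.*

*Proof.* Let $uv$ be an edge of $F$ in a split component. Condition (C1) prescribes $\sigma(uv)=c$ with $c$ even. So the values of the two statements in (4) sum to $1$ for every $t$. This means that $\sigma_u(v)$ and $c-\sigma_v(u)$ have the same distribution.

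In a split component, $\mu(u)=v$ holds exactly when $\sigma_u(v)$ is odd. Hence $\Pr[\mu(u)=v]=\Pr[\mu(v)=u]$. The inner sum for $S$ is therefore $|S|$ minus twice a sum of half-integers. ∎

**Claim 4.5.** *Suppose some variables have been fixed. Let $x$ be a half-integral minimizer of $h$ over the resulting relaxation, and let $z$ be a satisfying assignment with the fixed values. Obtain $z'$ from $z$ by copying all integral coordinates of $x$. Then $z'$ is also satisfying, and $h(z')\le h(z)$.*

*Proof.* In each clause, either some literal has value $1$ in $x$, or both have value $1/2$. So $z'$ is satisfying.

The point $x'=x+(z-z')/2$ agrees with $x$ where $x$ and $z$ agree, and equals $1/2$ elsewhere. It respects unit clauses and fixed values. If a literal of a two-literal clause is $0$ in $x'$, then it is $0$ in both $x$ and $z$, so the other literal is $1$ in $x$, $z$ and $x'$. Thus $x'$ is feasible, and
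$$h(z)-h(z')=2\big(h(x')-h(x)\big)\ge0.\qquad∎$$

We now search recursively. Stop if the current relaxation is infeasible or its minimum exceeds $g$. Otherwise, if all variables are fixed, return the selection.

If some variable is free, compute the minimum with that variable fixed to $0$ and to $1$. If one choice leaves the minimum unchanged, make it without branching. This is safe by Claim 4.5. Otherwise explore both choices. By Claim 4.4, the minimum rises by at least $1$ in each.

The minimum is initially nonnegative, so every path of the search has at most $g+1$ branchings. ∎

### 4.3 Running time

*Proof of Theorem 6.* Compute $p$, apply Lemma 4.3 to every scenario, and output the matchings found. All valid selections of one scenario leave the same nodes unmatched, namely the looped nodes of $C$. So correctness follows from Lemma 4.2.

We generate the scenarios depth first, one component at a time. The balanced matchings of a component $Q$ can be listed with polynomial delay and in polynomial space. Indeed, they are the solutions of the 2-CNF formula that gives each node the states $(0,u)$, for its $F$-neighbors $u$, and requires $\sigma=0$ on $F[Q]$.

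The factor $2^g$ of Lemma 4.3 is a product over the components. Hence the total time is at most a polynomial times $\prod_Q\kappa(|Q|/2)$, where $Q$ runs over the even components and
$$\kappa(k)=1+\min\big\{(2k-1)!!,\ \lfloor3^{k-1/2}\rfloor\big\}+(3^k-2^k).$$
The three terms correspond to the three types. They use Lemma 3.5, the number $(2k-1)!!$ of perfect matchings of a complete graph on $2k$ nodes, and Lemma 3.3.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa(k)$ | 3 | 9 | 35 | 112 | 352 |
| $\lfloor 35^{k/3}\rfloor$ | 3 | 10 | 35 | 114 | 374 |

For $k\ge6$ we have
$$\kappa(k)\le(1+3^{-1/2})\,3^k<(35/27)^2\,3^k\le35^{k/3}.$$
So $\kappa(k)\le35^{k/3}$ for all $k$, and the product is at most $35^{n/6}$. Finally, $35^{1/6}<1.809$. ∎

The full strength of Theorem 4 is not needed to get below $2^n$. The simpler bound with base about $3.332$, proved as a first step in [14], gives $O^*(1.85^n)$ by the same calculation.

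### 4.4 Fractional popularity

**Theorem 7.** *In a roommates instance with strict preferences on $n$ nodes, we can find a fractional popular matching or decide that there is none in $O^*(2^{n/4})$ time and polynomial space.*

*Proof.* A witness from Theorem 2 is normal and its classes are singletons. So no component is absorbed, all cells are singletons, and no test sets are needed. Odd components are zero. For each even component with at least four nodes we guess whether it is zero or split. There are at most $2^{n/4}$ guesses.

A component $\{u,v\}$ is matched in every popular matching, and we do not guess its type. We give $u$ the states $(-1,v),(0,v),(1,v)$, in this order, and treat $v$ symmetrically. The functions $\sigma_u$ and $\sigma_v$ remain nondecreasing.

We require $\sigma\ge0$ on $E$, with equality on $F$. As in Lemma 4.1, this is a 2-CNF formula. By Theorem 5 and its proof, every fractional popular matching satisfies it for some guess.

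Conversely, every solution gives a matching $M$, by the parity argument of Section 4.1. The vector $\alpha$ satisfies (1) with $y=0$. It sums to $0$ on each edge of $M$ and vanishes on unmatched nodes, so (2) holds. By Theorem 2, $M$ is fractional popular. ∎

## Open questions

Our bounds for split and for absorbed components both grow like $3^k$. Can both be improved, so that a popular matching is found in time $O(c^n)$ with $c<\sqrt3$?

The algorithm finds one popular matching in each feasible scenario, so it neither counts popular matchings nor optimizes edge weights. Does every instance with strict preferences have at most $2^n$ popular matchings? Can a maximum weight popular matching be found in $O^*(2^n)$ time?
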